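# Sublinear-Time Assignment for Clustering with Full Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling step of the expectation-maximization (EM) algorithm assigns each of $n$ points in $\mathbb R^d$ at random to one of $k\le n$ normal components or, with weight $\alpha$, to a new component. Kishore performed this step in $O(ndk\log^3(k/\alpha)+nd^2)$ time when the covariance eigenvalues lie in a fixed range. Normalizing that range to $[1,B]$, and given the eigendecompositions from the previous iteration, we perform it in expected time
$$\tilde O(nd+nk^{1-\gamma}),\qquad \gamma=\Omega\big(B^{-1}c^{-3/2}\big),\qquad c=\frac{\log(k/\alpha)}{\log k}.$$
For fixed $B$, the dependence on $k$ is thus polynomially sublinear whenever $\alpha\ge k^{-O(1)}$. The output is within total variation distance $\delta$ of $n$ independent exact samples, and $\tilde O$ hides powers of $\log(ndk/(\alpha\delta))$.

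With only the lower bound on the eigenvalues, we obtain time $\tilde O(nd+n\alpha^{-0.174}+\sqrt{nk\alpha^{-1.174}})$, provided that $\alpha=k^{-\Theta(1)}$ and $n,d,1/\delta\le k^{O(1)}$. Under the randomized Strong Exponential Time Hypothesis, $\gamma$ must tend to zero as $c$ grows, and the eigenvalue lower bound in the second result cannot be weakened to a bound on the determinant.

## 1. Introduction

A standard way to cluster points in $\mathbb R^d$ is to fit a mixture of normal distributions with the EM algorithm [9]. Giving each component its own covariance matrix lets the clusters differ in shape and orientation. It also makes the algorithm slow, since a direct implementation evaluates $nk$ quadratic forms per iteration.

We study the version of EM considered by Kishore [10], in which every point samples a component from its posterior distribution and may open a new component with weight $\alpha$. Kishore's main theorem estimates each conditional density with $O(\log^3(k/\alpha))$ hash functions. This saves a factor of nearly $d$, but every point still examines every component.

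Several methods examine fewer components. Rejection sampling from the prior takes up to $1/\alpha$ trials per point in expectation. The guarantees of kd-trees and cover trees depend on the dimension or the expansion rate of the input [12, 19], and truncated variational methods change the distribution being computed [16]. When all components share one covariance matrix, kernel density estimation by hashing applies [5], and the best published query time with near-linear space is $\alpha^{-0.173-o(1)}$ [4, 17]. These hash functions rely on a single metric, whereas here each component has its own. For full covariance matrices, we know of no earlier worst-case bound per point that is polynomially below $\min(k,1/\alpha)$.

We give two such bounds. Theorem 1 keeps Kishore's assumption that the eigenvalues lie in a fixed range, and is polynomially sublinear in $k$ for every polynomially small $\alpha$. Its main idea is that a small power of the posterior has a short nonnegative factorization, even when the covariances differ. Sampling from this power finds all the likely components. Theorem 2 needs only a lower bound on the eigenvalues, and transfers any Gaussian kernel density structure to full covariance matrices. Theorem 3 gives conditional limits on both. The gains are asymptotic: the constant in Theorem 1 is small, and our logarithmic factors are larger than Kishore's. We claim no new exponent for identity covariances.

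## 2. Projections and positive features

Both algorithms use the fact that a matrix $C\succeq I$ with small determinant is close to the identity in most directions. Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be its eigenvalues and $u_1,\dots,u_d$ orthonormal eigenvectors. For a vector $v$, put
$$Q=v^TC^{-1}v,\qquad Q^{(j)}=\|v\|^2-\sum_{i\le j}(1-1/\lambda_i)(u_i\cdot v)^2 .$$
Thus $Q^{(j)}$ is the value of the form after all but the $j$ largest eigenvalues are reset to 1, and $Q^{(d)}=Q$. If $\ln\det C\le 2L$, then $\ln\lambda_{j+1}\le 2L/(j+1)$, so
$$e^{-2L/(j+1)}Q^{(j)}\le Q\le Q^{(j)}.\tag{1}$$

Our first lemma shows that a projection chosen without knowledge of $C$ preserves $Q$. It adapts the standard sketching argument for ridge regression (see [2]).

**Lemma 1.** *Let $L\ge10$, $C\succeq I$ and $\ln\det C\le2L$. Let $J=\min(d,\lceil16L^2\rceil)$, and let $W$ have columns $\sqrt{\lambda_i-1}\,u_i$ for $i\le J$. Let $\Pi$ be an $m\times d$ matrix of independent $\mathcal N(0,1/m)$ entries, where $m=\lceil6400L^4\rceil$. Put $\tilde C=I+\Pi WW^T\Pi^T$ and $\tilde Q=(\Pi v)^T\tilde C^{-1}\Pi v$. For each fixed $v$, with probability at least $1-2e^{-L}$,*
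$$|\tilde Q-Q|\le \frac{Q}{2L},\qquad \|\tilde C\|\le2\|C\|,\qquad \det\tilde C\le2\det C .$$

In place of a hash family, we use the following pair of random functions.

**Definition 1 (tempered features).** Fix $\theta>0$ and $0<\eta\le1/6$, and let $\beta=\eta\theta^2$. For a point $y$, define
$$\Psi_y(g)=e^{-\beta\|y\|^2/2}\,e^{\theta g\cdot y-\theta^2\|y\|^2/2}.$$
For a mean $\nu$ and a covariance $C\succeq I$, let $A=C^{-1}$ and $P=I-A$. Let $\phi$ be the density of $\mathcal N(\eta\theta A\nu,\,I+\eta P)$ divided by the density of $\mathcal N(0,I)$, and define
$$\Phi_{\nu,C}(g)=e^{-\beta\nu^TA\nu/2}\,\phi(g).$$

**Lemma 2.** *Let $\|y\|,\|\nu\|\le D$, let $g\sim\mathcal N(0,I)$, and let $X=\Psi_y(g)\Phi_{\nu,C}(g)$. Then*
$$E[X]=e^{-\frac\beta2(y-\nu)^TC^{-1}(y-\nu)},\qquad E[X^2]\le e^{4\theta^2D^2+3\eta^2\ln\det C}\,E[X]^2 .$$

Positive features for a single Gaussian kernel appear in [6], and features with a quadratic exponent appear in [11]. What we need in addition is that $\Psi$ does not depend on $C$, so that one vector of features serves all components. The idea of testing a quadratic form on a random vector correlated with $y$ goes back to Raz's protocol for the vector-in-subspace problem [14]. Both lemmas are proved in Appendix A.

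## 3. Expectation-maximization

A mixture has weights $w_s\ge0$ with $\sum_s w_s\le1$, means $\mu_s$, and covariances $C_s\succeq I$, for $s=1,\dots,k$. Given $\alpha\in(0,1]$, define
$$Q_s(x)=(x-\mu_s)^TC_s^{-1}(x-\mu_s),\qquad f_s(x)=w_s\det(C_s)^{-1/2}e^{-Q_s(x)/2}.$$
The label 0 stands for a new component. We set $f_0(x)=\alpha$ and $Z(x)=\sum_{s=0}^kf_s(x)$.

This includes the model of [10]. Multiplying the points and means there by $\sqrt{2\pi}$ and the covariances by $\pi$ gives $f_s(x)=(1-\alpha)p(s)p(x|s)$, with all eigenvalues at least 1.

One iteration on the points $x_1,\dots,x_n$ proceeds as follows:

1. Independently, each $x_i$ receives the label $s$ with probability $f_s(x_i)/Z(x_i)$.
2. The weight, mean and covariance of each component are estimated from its points.
3. The eigenvalues of each covariance are clamped to the permitted range.

Steps 2 and 3 take $O(nd^2)$ time, using a singular value decomposition of each cluster, and we leave them unchanged. They supply the sorted eigenvalues of $C_s$ that exceed 1, together with their eigenvectors.

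A *$\delta$-sampler* is an algorithm whose $n$ labels have a joint distribution within total variation distance $\delta\in(0,1)$ of the one in step 1. We assume $2\le k\le n$ and write
$$L=10+\ln\frac{ndk}{\alpha\delta}.$$
The notation $\tilde O$ hides a fixed power of $L$. Arithmetic on reals, elementary functions, and uniform and normal random variables have unit cost; we do not analyze rounding.

### 3.1 Reducing the dimension

We first separate the dependence on $d$ from the dependence on $k$.

**Proposition 1.** *In expected time $\tilde O(nd)$, $\delta$-sampling reduces to $(\delta/2)$-sampling on an instance with $n\lceil15L\rceil$ points, $k$ components, dimension $O(L^4)$, and parameter $\alpha/2$. If the original eigenvalues lie in $[1,B]$, the new ones lie in $[1,2B]$.*

*Proof.* Discard the components with $\ln\det C_s>2L$, replacing them by components of weight zero and identity covariance. Apply Lemma 1 to the others with one common $\Pi$. Let $\mathcal G$ be the event that its conclusions hold for all the vectors $x_i-\mu_s$. Then $\Pr[\mathcal G]\ge1-2nke^{-L}$. If the bound on $\|\tilde C_s\|$ or $\det\tilde C_s$ fails, we stop with arbitrary labels.

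The new components have means $\Pi\mu_s$, covariances $\tilde C_s$, and weights $\frac12w_s(\det\tilde C_s/\det C_s)^{1/2}\le w_s$. At the point $\Pi x$, their masses are
$$\tilde f_s=\tfrac12w_s\det(C_s)^{-1/2}e^{-\tilde Q_s/2},\qquad \tilde f_0=\alpha/2 .$$
We include $\lceil15L\rceil$ copies of each $\Pi x_i$. The construction takes $\tilde O((n+k)d)$ time.

Call $s\ge1$ *admissible* for $x$ if it was not discarded and $\tilde Q_s\le3L$. We go through the labels of the copies of $\Pi x$ and return the first one accepted. The label 0 is accepted with probability $1/e$, an admissible $s$ with probability $\min(1,e^{(\tilde Q_s-Q_s)/2-1})$, and any other label never. Whenever a loop in this paper ends without accepting, it returns 0.

Suppose that $\mathcal G$ holds and that the new instance is sampled exactly. An admissible $s$ has $Q_s\le4L$, so $|\tilde Q_s-Q_s|\le2$. Its acceptance probability therefore lies in $[e^{-2},1]$, and the product of this probability with $\tilde f_s$ is $f_s/(2e)$. The same is true of the label 0. So an accepted label is distributed proportionally to $f_s$ on the admissible labels and 0.

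Any other label has $\ln\det C_s>2L$ or $Q_s>2L$, and hence $f_s\le w_se^{-L}$. Omitting these labels costs at most $e^{-L}/\alpha$ in total variation. Their total mass in the new instance is at most $e^{-3L/2}/2\le\tilde f_0$. Each copy is thus accepted with probability at least $e^{-2}/2>1/15$. The overall error is at most
$$\delta/2+2nke^{-L}+ne^{-L}/\alpha+ne^{-L}\le\delta .$$

It remains to decide acceptance without spending $d^2$ time on $Q_s$. Draw a uniform number in $[0,1]$ and compute $Q^{(j)}$ for $j=J,J+1,\dots,d$, stopping as soon as (1) determines how the number compares with the acceptance probability.

On $\mathcal G$ we have $Q^{(j)}\le5L$, so the interval in (1) has length at most $10L^2/(j+1)$. The acceptance probability is a $\frac12$-Lipschitz function of $Q_s$. We therefore continue past $j$ with probability at most $5L^2/(j+1)$. The expected number of terms is $O(L^3)$, and each costs $O(d)$. Outside $\mathcal G$, which has probability at most $1/d$, a decision costs $O(d^2)$. $\square$

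The value of $L$ for the reduced instance is $O(L)$, and evaluating one of its components takes $\tilde O(1)$ time. Direct evaluation therefore already gives an $\tilde O(n(d+k))$ sampler.

### 3.2 Accelerating expectation-maximization

We now describe the algorithm for a reduced instance with eigenvalues in $[1,B]$. Until the last paragraph of this section, all parameters refer to that instance. Set
$$R=\ln\frac k\alpha,\qquad c=\frac R{\ln k},\qquad r=\sqrt{2BR},\qquad D=4r,$$
$$\eta=\frac1{\sqrt{48c}},\qquad \theta^2=\frac{\ln k}{32D^2},\qquad \beta=\eta\theta^2=\frac1{1024\sqrt{48}\,Bc^{3/2}},\qquad \gamma=\frac\beta2 .$$

Call $s\ge1$ *heavy* for $x$ if $f_s(x)\ge k^{-\gamma}Z(x)$. Since $Z(x)\ge\alpha$, a heavy component satisfies $\ln\det C_s+Q_s(x)\le2R$. In particular,
$$\ln\det C_s\le2R\qquad\text{and}\qquad\|x-\mu_s\|\le r.\tag{2}$$

The algorithm lists the heavy components and handles the rest by uniform sampling, much as in [13]. To build the list, it uses tempered features where the means are dense and hashing where they are sparse. This division is borrowed from data-dependent hashing [1].

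At the start of an iteration, we prepare the following:

1. Choose $\lceil Lk^{1/4}\rceil$ means independently and uniformly, and call them *pivots*. For each pivot $o$, let $S_o$ be the set of components with $w_s>0$, $\|\mu_s-o\|\le D$ and $\ln\det C_s\le2R$.

2. For each pivot $o$, build $\lceil4L\rceil$ independent *feature tables*. A table has $M=\lceil16k^{1/4}\rceil$ independent standard normal vectors $g_j$, and entries
$$t_{js}=\big(w_s\det(C_s)^{-1/2}\big)^\beta\,\Phi_{\mu_s-o,\,C_s}(g_j)\qquad(j\le M,\ s\in S_o).$$
Store the partial sums of each row.

3. Let $\ell$ be the least integer with $(3/5)^\ell\le k^{-1/8}$. Store the means in $\lceil2Lk^{1/8}\rceil$ independent hash tables. Each is keyed by $\ell$ independent functions $\lfloor(a\cdot x+z)/(2r)\rfloor$, where $a$ is standard normal and $z$ is uniform in $[0,2r]$, as in [7].

A point $x$ is then labeled in three steps:

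1. Form a set $H$ of components as follows.
   - If some pivot is within $3r$ of $x$, take the first such pivot $o$. From each of its tables, draw $\lceil8k^{1-\gamma}\rceil$ independent pairs $(j,s)$ with probability proportional to $\Psi_{x-o}(g_j)t_{js}$. Let $H$ be the set of components drawn, which is empty if $S_o$ is.
   - Otherwise, let $H$ be the set of components that share a hash bucket with $x$.

2. Compute $Z_H=\alpha+\sum_{s\in H}f_s(x)$. Let $\hat Z$ be $Z_H$ plus the average of $kf_s(x)\mathbf 1[s\notin H]$ over $\lceil10Lk^{1-\gamma}\rceil$ independent uniform components $s$. Set $\tau=2k^{-\gamma}\hat Z$.

3. Run up to $\lceil4Lk^{1-\gamma}\rceil$ trials. With probability $Z_H/(Z_H+k\tau)$, a trial returns a label from $H\cup\{0\}$, chosen proportionally to $f_s(x)$. Otherwise it picks a uniform component $s$ and, if $s\notin H$, returns it with probability $\min(1,f_s(x)/\tau)$.

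**Theorem 1.** *Suppose that $2\le k\le n$ and $I\preceq C_s\preceq BI$ for all $s$, and let $c=\ln(k/\alpha)/\ln k$. There is a $\delta$-sampler whose expected running time, including preprocessing, is*
$$\tilde O\big(nd+nk^{1-\gamma_0}\big),\qquad\text{where }\gamma_0=\frac{10^{-5}}{Bc^{3/2}} .$$

*Proof.* We apply Proposition 1 and analyze the algorithm above. Fix a point $x$ and the pivots. We first show that a given heavy component $s$ is missing from $H$ with probability at most $e^{-L}$. There are two cases.

1. *A pivot $o$ is within $3r$ of $x$.* By (2), $s\in S_o$. Fix one table, and for $u\in S_o$ let
$$\hat f_u=\frac1M\sum_j\Psi_{x-o}(g_j)\,t_{ju}.$$
A draw from the table gives $u$ with probability proportional to $\hat f_u$. Our parameters satisfy $4\theta^2D^2=\frac18\ln k$ and $3\eta^2\cdot2R=\frac18\ln k$. By Lemma 2, $\hat f_u$ has mean $f_u(x)^\beta$ and variance at most $k^{1/4}f_u(x)^{2\beta}/M\le f_u(x)^{2\beta}/16$.

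   By Chebyshev's inequality, $\hat f_s\ge f_s(x)^\beta/2$ with probability at least $3/4$. By Markov's inequality and concavity, with probability at least $3/4$,
$$\sum_u\hat f_u\le4\sum_uf_u(x)^\beta\le4k^{1-\beta}Z(x)^\beta .$$
When both events occur, each draw gives $s$ with probability at least
$$\frac{k^{-\gamma\beta}}{8k^{1-\beta}}\ge\frac1{8k^{1-\gamma}} .$$
So one table finds $s$ with probability at least $\frac12(1-1/e)>0.3$, and all the tables miss it with probability at most $e^{-L}$.

2. *No pivot is within $3r$ of $x$.* Two points at distance $t$ collide under one hash function with probability $E[\max(0,1-t|G|/(2r))]$, where $G$ is standard normal. For $t\le r$, this is at least $1-\frac12\sqrt{2/\pi}>3/5$. By (2), each hash table finds $s$ with probability at least $(3/5)^\ell\ge\frac35k^{-1/8}$. All of them miss it with probability at most $e^{-L}$.

Next we check the distribution of the label. Suppose that $H$ contains every heavy component, and write $Z=Z(x)$. The terms averaged in step 2 lie in $[0,k^{1-\gamma}Z]$ and have mean $Z-Z_H$, so their variance is at most $k^{1-\gamma}Z^2$. Bernstein's inequality gives $|\hat Z-Z|\le Z/2$, except with probability $2e^{-L}$.

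In that case $k^{-\gamma}Z\le\tau\le3k^{-\gamma}Z$, so $f_s(x)\le\tau$ for every $s\notin H$. A trial then returns each label $s$ with probability exactly $f_s(x)/(Z_H+k\tau)$. It succeeds with probability at least $1/(4k^{1-\gamma})$, so all trials fail with probability at most $e^{-L}$.

The trials use fresh randomness. Conditional on all earlier choices, and provided that steps 1 and 2 succeeded for every point, the accepted labels are exact and independent. The total error is at most $n(k+3)e^{-L}\le\delta$.

We now bound the time. Preprocessing takes $\tilde O(k^{3/2})$, which is $\tilde O(nk^{1/2})$. To draw from a feature table, we compute the $M$ weighted row sums once, and then select a row and an entry by binary search. Apart from reading hash buckets, a point therefore costs $\tilde O(k^{1-\gamma})$.

For $t\ge3r$, bounding the density of $G$ by $1/\sqrt{2\pi}$ shows that the collision probability is at most $2r/(t\sqrt{2\pi})<(3/5)^2$. If at most $k^{3/4}$ means are within $3r$ of $x$, each of its buckets has expected size at most $k^{3/4}+k\cdot k^{-1/4}$. If there are more, the buckets are read only when no pivot is among these means, which has probability at most $e^{-L}\le1/k$. Either way, reading the buckets takes expected time $\tilde O(k^{7/8})$.

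Finally, the reduction at most doubles each of $B$ and $c$. In terms of the original parameters,
$$\gamma\ge\frac1{2048\sqrt{48}\cdot2B\,(2c)^{3/2}}>\gamma_0 .\qquad\square$$

## 4. Accelerating expectation-maximization for unbounded covariances

Our second algorithm has no dependence on $B$. It rests on the identity
$$\det(C_s)^{-1/2}e^{-Q_s(x)/2}=E\big[e^{-\|x-y\|^2/2}\big],\qquad y\sim\mathcal N(\mu_s,\,C_s-I),\tag{3}$$
which says that convolving $\mathcal N(\mu_s,C_s-I)$ with $\mathcal N(0,I)$ gives $\mathcal N(\mu_s,C_s)$. It lets us replace any set of components by a sample of points with a common kernel.

A *density structure* stores points $y_1,\dots,y_N\in\mathbb R^m$. For each fixed $x$, with probability at least $2/3$, it estimates
$$K(x)=\frac1N\sum_je^{-\|x-y_j\|^2/2}$$
to within $\epsilon K(x)+\tau$. For every fixed $\rho>0.173$, Charikar, Kapralov, Nouri and Siminelakis [4] give such a structure with construction time $\tilde O(mN\epsilon^{-2}\tau^{-\rho})$ and query time $\tilde O(m\epsilon^{-2}\tau^{-\rho})$; see also [3, Table 1] and [17, Section 1]. We invoke this result only for $\tau=N^{-\Theta(1)}$ and $1/\epsilon=O(\log N)$.

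The algorithm descends a tree of density structures, following [3], and corrects the result by rejection. We again work with the reduced instance. Delete the components of weight zero; if none remain, every label is 0. Fix an integer $1\le b\le k$, and set
$$\epsilon=\frac1{32L},\qquad\tau=\epsilon\alpha,\qquad N=\Big\lceil\frac{3L}{\epsilon^2\alpha}\Big\rceil .$$
Let $T_{\rm build}\ge N$ and $T_{\rm query}$ bound the costs of a density structure with these parameters.

The preprocessing has two steps:

1. Split the components into at most $\lceil k/b\rceil$ blocks of size at most $b$, and make them the leaves of a balanced binary tree. Let $w_u$ be the total weight below a node $u$.
2. For each node $u$, generate $N$ independent points by choosing a component $s$ below $u$ with probability $w_s/w_u$ and sampling $y$ as in (3). Store these points in $O(L)$ independent density structures.

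For a point $x$, let $\hat K_u$ be the median of the estimates at $u$, raised to 0 if negative. Put $\hat G_u=w_u(\hat K_u+\alpha)$. We compute this value when it is first needed and reuse it for that point. To label $x$, we run up to $\lceil5L\rceil$ trials of the following kind:

1. Return 0 with probability $\alpha/(\alpha+2\hat G_{\rm root})$.
2. Otherwise, walk from the root to a leaf, choosing each child $u$ proportionally to $\hat G_u$. At the leaf, evaluate all its components and choose $s$ proportionally to $G_s=f_s(x)+\alpha w_s$.
3. Let $q_s$ be the product of the probabilities of the choices in step 2. Return $s$ with probability $\min(1,f_s(x)/(2\hat G_{\rm root}q_s))$.

**Theorem 2.** *Suppose that $2\le k\le n$ and $C_s\succeq I$ for all $s$. For every integer $1\le b\le k$, there is a $\delta$-sampler with expected running time*
$$\tilde O\big(nd+n(b+T_{\rm query})+(k/b)\,T_{\rm build}\big).$$
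*If $\alpha=k^{-\Theta(1)}$ and $n,d,1/\delta\le k^{O(1)}$, then for every fixed $\rho>0.173$ there is one with expected running time*
$$\tilde O\Big(nd+n\alpha^{-\rho}+\sqrt{nk\,\alpha^{-1-\rho}}\Big).$$

*Proof.* Fix $x$ and a node $u$. Let $\bar K_u$ be the sum of $f_s(x)/w_u$ over the components below $u$, and let $G_u=w_u(\bar K_u+\alpha)$. Then $G_u$ is the sum of $G_s$ over these components.

By (3), the kernel average $K_u$ of the points stored at $u$ is an average of $N$ independent variables in $[0,1]$ with mean $\bar K_u$. Bernstein's inequality gives
$$\Pr\big[|K_u-\bar K_u|>\epsilon(\bar K_u+\alpha)\big]\le2e^{-N\epsilon^2\alpha/3}\le2e^{-L}.$$
The median satisfies $|\hat K_u-K_u|\le\epsilon K_u+\epsilon\alpha$, except with probability $e^{-L}$. Together these bounds give $|\hat G_u-G_u|\le4\epsilon G_u$. There are fewer than $2k$ nodes, so this holds for all nodes and points, except with probability $6nke^{-L}$. Assume that it does.

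The height $h$ of the tree satisfies $h+1\le2L$. The product defining $q_s$ would telescope to $G_s/G_{\rm root}$ if the estimates were exact, and so
$$\hat G_{\rm root}\,q_s\ge(1-4\epsilon)\Big(\frac{1-4\epsilon}{1+4\epsilon}\Big)^hG_s\ge(1-8\epsilon)^{2L}G_s\ge\frac{f_s(x)}2 .$$
A trial therefore returns each label $s$, including 0, with probability exactly $f_s(x)/(\alpha+2\hat G_{\rm root})$. Since $\hat G_{\rm root}\le2Z(x)$, it succeeds with probability at least $1/5$. As in Theorem 1, the accepted labels are independent given the estimates. The error is at most $(6k+1)ne^{-L}\le\delta$.

The tree has $O(k/b)$ nodes, and each trial costs $\tilde O(T_{\rm query}+b)$. With Proposition 1, this proves the first bound.

For the second, [4] gives $T_{\rm query}=\tilde O(\alpha^{-\rho})$ and $T_{\rm build}=\tilde O(\alpha^{-1-\rho})$. Take $b=\lceil\sqrt{k\alpha^{-1-\rho}/n}\rceil$. If this exceeds $k$, then $\alpha^{-1-\rho}>nk$, and direct evaluation of the reduced instance meets the bound. $\square$

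In this parameter range, if $n\ge k/\alpha$, the time is $\tilde O(nd+n\alpha^{-0.174})$, with no polynomial dependence on $k$. If $\alpha=1/n$, it is $\tilde O(nd+n^{1.174}+n^{1.087}\sqrt k)$.

## 5. Lower bounds

We now show that the saving in Theorem 1 must depend on $c$, and that Theorem 2 needs its lower bound on the eigenvalues. The argument for Kishore's estimates uses that lower bound only to keep the normalizing factors at most 1, which in our notation means $\det C_s\ge1$.

We assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms on a word RAM. It implies that for every $\zeta>0$, neither of the following problems can be solved in $O(N^{2-\zeta})$ time on two sets of $N$ vectors in $\{0,1\}^d$, where $d=O(\log N)$ with a constant depending on $\zeta$:

- finding a $(1+\epsilon)$-approximate closest pair between the sets in Hamming distance, for some $\epsilon=\epsilon(\zeta)>0$ [15, Theorem 4.1];
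- deciding whether there is an orthogonal pair between the sets [18].

**Theorem 3.** *Assume randomized SETH, and fix an integer $a\ge1$ and a real $\xi>0$. No $\frac1{10}$-sampler runs in expected time $O(nk^{1-\xi})$ on all instances with $n=k^a$ and $d=O(\log k)$ in either of the following classes:*

1. *$C_s=I$ for all $s$, and $\alpha=k^{-h}$, for a suitable constant $h=h(a,\xi)$;*
2. *$\det C_s=1$ for all $s$, with no bounds on the eigenvalues, and $\alpha=1/(100k)$.*

*Proof.* Take $\zeta=\xi/(2a)$, and duplicate vectors so that $N=k^a$. The first set will be the data. Split the second set into $N/k$ groups, and turn each group into a mixture with weights $(1-\alpha)/k$. Running the sampler on all the groups takes expected time $O(N^{2-2\zeta})$. We can afford to do so $d$ times, and to check every pair returned.

1. Pairs at distance zero are found by sorting. For each $t=1,\dots,d$, use the group's vectors as means, and scale all vectors so that a pair at Hamming distance $t'$ has $Q/2=(3t'/(\epsilon t))\ln k$. Set $\alpha=k^{-2-3/\epsilon}$.

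   When $t$ is the closest distance, a closest pair $(x,\mu_s)$ has $f_s(x)\ge k\alpha/2$. The components farther than $(1+\epsilon)t$ from $x$ have total mass at most $k^{-3-3/\epsilon}\le\alpha$. So $x$ receives a partner within distance $(1+\epsilon)t$ with probability at least $0.9-4/k$.

2. Let $\Lambda=d+2\ln(100k)$. Represent a vector $z$ of the group by a component with mean zero and diagonal covariance. The diagonal entry is $\Lambda$ where $z$ is 0, and $1/\Lambda$ where $z$ is 1. Add one coordinate, on which all data points vanish, and choose its variance to make the determinant 1.

   If $x$ is orthogonal to $z$, then $Q\le1$, and the component has mass at least $0.6/k$. The other components have $Q\ge\Lambda$ and total mass at most $\alpha$. So a point with an orthogonal partner in the group receives one with probability at least $0.86$.

Both reductions tolerate rounding the inputs to polylogarithmically many bits, and each contradicts the corresponding consequence of SETH. $\square$

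Theorem 3 does not determine the best rate at which the saving can decay with $c$. We also do not know whether the dependence on $B$ in Theorem 1 is necessary.

## Appendix A. Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** The vector $v$ and the columns of $W$ span a subspace of dimension at most $J+1$. With probability at least $1-2e^{-L}$, the singular values of $\Pi$ on this subspace differ from 1 by at most
$$\frac{\sqrt{J+1}+\sqrt{2L}}{\sqrt m}\le\frac1{16L},$$
by the standard bound for Gaussian matrices [8, Theorem II.13]. On this event, $\Pi$ preserves all squared lengths in the subspace to within a factor $1\pm\frac1{4L}$.

Completing the square gives
$$Q^{(J)}=\min_z\big(\|v-Wz\|^2+\|z\|^2\big),\qquad \tilde Q=\min_z\big(\|\Pi(v-Wz)\|^2+\|z\|^2\big).$$
Hence $\tilde Q$ is within a factor $1\pm\frac1{4L}$ of $Q^{(J)}$. By (1), or trivially if $J=d$,
$$Q\le Q^{(J)}\le e^{1/(8L)}Q\le\Big(1+\frac1{7L}\Big)Q.$$
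The first claim follows, since $(1+\frac1{4L})(1+\frac1{7L})\le1+\frac1{2L}$.

The nonzero eigenvalues of $\tilde C-I$ are those of $W^T\Pi^T\Pi W$, and this matrix is at most $(1+\frac1{4L})W^TW$ in the semidefinite order. Therefore $\|\tilde C\|\le2\|C\|$. By Bernoulli's inequality,
$$\det\tilde C\le\prod_{i\le J}\Big(1+\Big(1+\frac1{4L}\Big)(\lambda_i-1)\Big)\le(\det C)^{1+1/(4L)}\le e^{1/2}\det C.\qquad\square$$

**Proof of Lemma 2.** Write $a=\eta\theta A\nu$ and $\psi(g)=e^{\theta g\cdot y-\theta^2\|y\|^2/2}$. Weighting by $\phi$ changes the law of $g$ to $\mathcal N(a,I+\eta P)$, so
$$E[\phi\psi]=\exp\Big(\theta\,a\cdot y+\frac{\eta\theta^2}2y^TPy\Big)=\exp\Big(\beta\,\nu^TAy+\frac\beta2y^TPy\Big).\tag{4}$$
Multiplying by $e^{-\beta\|y\|^2/2-\beta\nu^TA\nu/2}$ and using $I-P=A$ gives the formula for $E[X]$.

These deterministic factors cancel in the ratio $E[X^2]/E[X]^2$. By the Cauchy–Schwarz inequality, the ratio is at most
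$$\frac{(E[\phi^4]\,E[\psi^4])^{1/2}}{E[\phi\psi]^2}.$$
We have $E[\psi^4]=e^{6\theta^2\|y\|^2}$. Since $P\succeq0$, (4) gives $E[\phi\psi]\ge e^{-\theta\|a\|\|y\|}$.

To bound $E[\phi^4]$, use an eigenbasis of $P$. Then $\phi$ is a product of one-dimensional density ratios of $\mathcal N(a_i,1+t_i)$ to $\mathcal N(0,1)$, where $t_i\in[0,1/6]$ are the eigenvalues of $\eta P$. A Gaussian integral shows that the fourth moment of the $i$th factor is
$$(1+t_i)^{-3/2}(1-3t_i)^{-1/2}\exp\Big(\frac{6a_i^2}{1-3t_i}\Big)\le\exp\big(6t_i^2+12a_i^2\big).$$
Here we used $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, and $-\ln(1-u)\le u+u^2$ for $0\le u\le1/2$. Moreover,
$$\sum_it_i^2=\eta^2\sum_i(1-1/\lambda_i)^2\le\eta^2\sum_i\ln\lambda_i=\eta^2\ln\det C .$$
The logarithm of the ratio is therefore at most
$$3\theta^2\|y\|^2+3\eta^2\ln\det C+6\|a\|^2+2\theta\|a\|\|y\| .$$
Since $\|y\|\le D$ and $\|a\|\le\theta D/6$, this is at most $4\theta^2D^2+3\eta^2\ln\det C$. $\square$
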